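# SpiderBoost and Reproducibility: Limits of Variance Reduction in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Prox-SpiderBoost finds an $\epsilon$-stationary point of a nonconvex objective with $\mathcal O(n+\sqrt n\,T)$ stochastic gradients in the finite-sum setting and $\mathcal O(\epsilon^{-3})$ in the online setting. Here $T=L\Delta/\epsilon^2$, $L$ is the smoothness of each component, and $\Delta$ is the initial gap. Its output depends on the samples drawn, and its analysis places two runs within distance $\mathcal O(\Delta/\epsilon)$. We show that, in high dimension, reducing this distance to a small constant times $\Delta/\epsilon$ is incompatible with both rates.

For finite sums, suppose that each run draws its own index sequence from a law that does not depend on the objective. Then $\Omega(nT/\log n)$ gradients are necessary when $T\gtrsim\log n$ and the dimension is exponential in $T$. A new variant of Prox-SpiderBoost attains this bound when also $T\le n^{1/3}$.

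In the online setting, for noise levels $\epsilon\lesssim\sigma\le e^T\epsilon$, the optimal dimension-free complexity becomes $e^{\Theta(T)}$. This lower bound covers all adaptive first-order algorithms, even if the two runs share their internal randomness.

## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^d}\Psi(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i\quad\text{or}\quad f=\mathbb E_\zeta f_\zeta, \tag{P}$$

where the components are $L$-smooth and possibly nonconvex, and $h$ is convex. The two forms of $f$ are the finite-sum and online settings. Let $\Delta$ bound the initial gap, and write $T=L\Delta/\epsilon^2$.

Building on SARAH [17] and SPIDER [8], Wang et al. [19] introduced Prox-SpiderBoost. Its stochastic first-order oracle (SFO) complexity is $\mathcal O(n+\sqrt n\,T)$ for finite sums, compared with $\mathcal O(nT)$ for proximal gradient descent (ProxGD). Its online version needs $\mathcal O(\epsilon^{-3})$ calls. Neither bound depends on $d$, and the finite-sum bound is optimal [18].

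These guarantees give up one property of ProxGD, which returns the same point every time. Wang et al. note that their method selects its output at random, whereas SPIDER uses a deterministic rule. The selection is easily repeated by reusing the output index, but the iterates still depend on the minibatches. We ask whether this dependence can be removed, so that two runs with independent samples return nearby stationary points. This raises three questions.

First, the analysis in [19] bounds the sum of the squared increments, which keeps two runs within $\mathcal O(\Delta/\epsilon)$ of each other. This only says that neither run travels far. One might hope to do better by averaging runs, regularizing, or refining a first solution.

- *For finite sums with objective-independent sampling, in sufficiently high dimension and with $T\gtrsim\log n$, agreement within $c\Delta/\epsilon$ requires $\Omega(nT/\log n)$ calls (Theorem 1). At most a logarithm remains of the $\sqrt n$ gain over ProxGD.*

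Second, this logarithm could be an artifact of the proof.

- *We propose Prox-SpiderBoost-R, which uses fresh minibatches to reconstruct a common reference trajectory. For $\log n\lesssim T\le n^{1/3}$ it matches the lower bound, even at the radius $e^{-T}\epsilon/L$ (Theorem 2).*

Third, the online setting has no exact gradient to fall back on. For convex problems, polynomially many samples still make two runs agree approximately [1, 20].

- *For nonconvex problems with $\epsilon\lesssim\sigma\le e^T\epsilon$, dimension-free agreement within $c\Delta/\epsilon$ costs $e^{\Theta(T)}$ calls (Theorems 3 and 4). Any polynomial budget already fails in polynomial dimension.*

**Table 1.** Dimension-free SFO complexity of returning $\epsilon$-stationary points within distance $r$ in two runs, in the models of Section 2.

| Radius $r$ | Finite-sum¹ | Online² |
|---|---|---|
| $C\Delta/\epsilon$ (from [19]) | $\mathcal O(n+\sqrt n\,T)$ | $\mathcal O(\sigma^2/\epsilon^2+T\sigma/\epsilon)$ |
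| $c\Delta/\epsilon$ (this work) | $\Omega(nT/\log n)$ | $e^{\Omega(T)}$ |
| $e^{-T}\epsilon/L$ (this work) | $\mathcal O(nT/\log n)$ if $T\le n^{1/3}$ | $e^{\mathcal O(T)}$ |
| $0$ (ProxGD) | $\mathcal O(nT)$ | N/A |

¹ Objective-independent sampling and $T\ge C\log n$. ² $T\ge C$ and $C\epsilon\le\sigma\le e^T\epsilon$.

### 1.1 Related Work

**Lower bounds for nonconvex optimization:** Carmon et al. [6] proved the $\Omega(T)$ bound for exact gradients. Arjevani et al. [2] proved the online $\Omega(\epsilon^{-3})$ bound under mean-squared smoothness. For finite sums, $\Omega(n+\sqrt n\,T)$ holds under individual smoothness [18]. Deterministic algorithms need $\Omega(nT)$ calls [7], but that result does not apply to a randomized algorithm whose output is merely concentrated. We use the hidden chains and random embeddings of [6, 21]. Restricting the index sequence to be independent of the objective follows the oblivious models of [3].

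**Reproducibility:** Ahn et al. [1] introduced the distance between two runs as a performance measure, and they and Zhang et al. [20] studied it for convex problems. Exact agreement is called pseudo-determinism [9], or replicability when internal randomness is shared [12]. Exact agreement has a dimension-dependent cost even for mean estimation [5, 11], where approximate agreement follows from accuracy alone. Our lower bounds require only approximate agreement. Jin et al. [13] reuse samples in variance reduction by making subproblem solutions nearly independent of them. We know of no earlier lower bound showing that approximate agreement raises the complexity of nonconvex stationarity.

**Stability:** Stability bounds for nonconvex SGD grow exponentially with the sum of the stepsizes [10]. Nesterov's method can be exponentially unstable even on convex problems [4]. These results concern particular methods, whereas Theorem 3 concerns every first-order method.

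## 2 Reproducible Nonconvex Optimization

### 2.1 Preliminaries

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. We fix $\eta=1/(2L)$ and measure stationarity by

$$G_\eta(x)=\eta^{-1}\big(x-\mathrm{prox}_{\eta h}(x-\eta\nabla f(x))\big).$$

All our lower bounds have $h=0$, so that $G_\eta=\nabla f$.

**Assumption 1.** Every component has an $L$-Lipschitz gradient, $h$ is proper, closed and convex, and $\Psi(x_0)-\inf\Psi\le\Delta$.

**Assumption 2** (online setting only). For all $x$, $\mathbb E\|\nabla f_\zeta(x)-\nabla f(x)\|^2\le\sigma^2$.

An SFO call returns the value and gradient of one component. An algorithm makes $Q\ge1$ calls. Its query points and output are arbitrary measurable functions of its history, its private randomness, and a *seed* that both runs share. Components are accessed as follows.

- **Finite-sum model.** Call $j$ goes to $f_{i_j}$. The sequence $(i_1,\dots,i_Q)$ may have any law that does not depend on the objective or the seed. Each run draws its own sequence independently and may see it in advance.
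- **Online model.** Each run draws $N\le Q$ independent samples of its own. Each call may go to any of them, chosen adaptively.

The finite-sum model includes ProxGD, SVRG, SAGA, SPIDER, Prox-SpiderBoost, PAGE [14] and shuffling methods. Adaptively timed full gradients can be included at constant overhead, by interleaving the random indices with a cyclic order. The model excludes using the same random data order in both runs, which would make agreement trivial.

**Definition 1.** An algorithm is *$(\epsilon,r)$-reproducible* if, on every instance satisfying the assumptions, the outputs $X,X'$ of two runs obey

$$\mathbb P\big(\|G_\eta(X)\|\le\epsilon,\ \|G_\eta(X')\|\le\epsilon,\ \|X-X'\|\le r\big)\ge\tfrac12. \tag{1}$$

### 2.2 The Radius of Prox-SpiderBoost

Prox-SpiderBoost iterates $x_{k+1}=\mathrm{prox}_{\eta h}(x_k-\eta v_k)$. It resets $v_k$ every $q$ iterations, using a full gradient or a large batch. Between resets it uses

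$$v_k=v_{k-1}+\nabla f_{S_k}(x_k)-\nabla f_{S_k}(x_{k-1}),$$

where $f_{S_k}$ is the average of $q$ components drawn with replacement.

**Fact 1** ([19], Theorem 10 and its proof). *Let Assumption 1 hold, and suppose that $\mathbb E\|v_k-\nabla f(x_k)\|^2\le\epsilon_1^2$ at every reset. For $\xi$ uniform on $\{0,\dots,K-1\}$,*

$$\mathbb E\|G_\eta(x_\xi)\|^2\le\frac{40L\Delta}{K}+12\epsilon_1^2,\qquad \sum_{k<K}\mathbb E\|x_{k+1}-x_k\|^2\le\frac{4\Delta}{L}+\frac{K\epsilon_1^2}{L^2}.$$

For $T\ge1$, take $K=\lceil800T\rceil$ and $\epsilon_1^2\le\epsilon^2/240$. Then $\mathbb E\|G_\eta(x_\xi)\|^2\le\epsilon^2/10$. The Cauchy–Schwarz inequality gives $\mathbb E\|x_\xi-x_0\|^2=\mathcal O(\Delta^2/\epsilon^2)$. By Markov's inequality, Prox-SpiderBoost is $(\epsilon,C\Delta/\epsilon)$-reproducible at its usual cost.

## 3 Reproducibility in Finite-Sum Optimization

### 3.1 Lower Bound on the Oracle Complexity

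Our first result gives the cost of reducing this radius by a sufficiently large constant factor.

**Theorem 1.** *Let $n\ge2$, $T\ge C\log n$ and $d\ge e^{CT}$. In the finite-sum model, every algorithm that is $(\epsilon,c\Delta/\epsilon)$-reproducible under Assumption 1 satisfies*

$$Q\ge c\,\frac{nT}{\log n}.$$

The hard instance has three ingredients.

1. Each component reveals its own descent direction. These directions share a large common part, so their average is also a direction of substantial descent.
2. Over the next $\mathcal O(\log n)$ levels of a chain, the common part is repeatedly halved and then removed. The directions become orthogonal, so the position of a run records which components it sampled.
3. All terms that push the chain forward lie in one acute cone. They cannot cancel, so averaging several branches does not create an early stationary point.

The main difficulty is the second step. A bilinear coupling between levels would reveal the common part through its gradient, and both runs could then follow it. We construct a nonlinear coupling whose gradient stays in the span of the directions already revealed.

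Repeating these steps gives a tree of depth $\Theta(T/\log n)$. A run can reach a leaf only if its label is a subsequence of that run's index sequence.

### 3.2 Prox-SpiderBoost-R and Its Oracle Complexity

The seed can specify minibatches $S_1,\dots,S_{K-1}$, and hence a reference run of Prox-SpiderBoost. Following that run directly in a cyclic data order would take about one pass per iteration. However, along a path $y$ known in advance, a constant number of passes evaluates all the estimators

$$v_k[y]=\nabla f(x_0)+\sum_{l=1}^k\big(\nabla f_{S_l}(y_l)-\nabla f_{S_l}(y_{l-1})\big). \tag{2}$$

Algorithm 1 alternates this evaluation with a sequential correction that uses fresh minibatches. The predictor–corrector structure comes from the parareal method [15], and the correction is an SVRG-type control variate [16].

> **Algorithm 1: Prox-SpiderBoost-R**
>
> **Input:** $K$, $J$ and $b=\lceil\sqrt n\rceil$.
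>
> From the seed, draw $S_1,\dots,S_{K-1}$ of size $b$ with replacement, and $\xi$ uniform on $\{0,\dots,K-1\}$. If some index is drawn more than six times in total, return $x_0$.
>
> Compute $\nabla f(x_0)$. Set $x^0_k=x_0$ for all $k$.
>
> **For** $j=1,\dots,J$:
>
> 1. Compute $v_k[x^{j-1}]$ for all $k<K$ in twelve cyclic passes.
> 2. Set $x^j_0=x_0$. For $k=0,\dots,K-1$, draw a fresh minibatch $B$ of size $b$ with replacement and set
> $$x^j_{k+1}=\mathrm{prox}_{\eta h}\Big(x^j_k-\eta\big(v_k[x^{j-1}]+\nabla f_B(x^j_k)-\nabla f_B(x^{j-1}_k)\big)\Big).$$
>
> **Output:** $x^J_\xi$.

The calls follow cyclic passes and fresh uniform indices, so the algorithm belongs to the finite-sum model.

**Theorem 2.** *Let Assumption 1 hold, with $n\ge C$, $1\le T\le n^{1/3}$ and $0<r\le\epsilon/L$. For $K=\lceil1600T\rceil$ and a suitable $J$, Algorithm 1 is $(\epsilon,r)$-reproducible in every dimension. Its SFO complexity is*

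$$\mathcal O\Big(n+n\,\frac{T+\log(\epsilon/(Lr))}{\log n}\Big).$$

For $C\log n\le T\le n^{1/3}$, the dimension-free complexity is therefore $\Theta(nT/\log n)$ at every radius from $e^{-T}\epsilon/L$ to $c\Delta/\epsilon$. The logarithm arises because an error can grow by a constant factor per iteration, while one round of Algorithm 1 shrinks it by a power of $n$.

## 4 Reproducibility in Online Optimization

We now apply the construction with a single branching step and up to $e^{\Theta(T)}$ possible samples.

**Theorem 3.** *Let $T\ge C$ and $\sigma\ge C\epsilon$. Consider any algorithm in the online model with $N$ samples and $Q$ calls. If*

$$N\le e^{cT}\qquad\text{and}\qquad d\ge CQN^5T^2,$$

*then it is not $(\epsilon,c\Delta/\epsilon)$-reproducible under Assumptions 1 and 2.*

The theorem allows each sample to be queried many times, at adaptively chosen points. Every sample in the hard instance is $L$-smooth, and its gradient noise is at most $C\epsilon$ everywhere.

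Conversely, exponentially large batches suffice.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $T\ge1$ and $r>0$. Online Prox-SpiderBoost, with $q=1$, a suitable batch size and the output index taken from the seed, is $(\epsilon,r)$-reproducible in every dimension. Its SFO complexity is at most*

$$e^{CT}\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^2}{L^2r^2}\Big).$$

Combining the two theorems determines the order of the exponent.

**Corollary 1.** *Let $T\ge C$, $C\epsilon\le\sigma\le e^T\epsilon$ and $e^{-T}\epsilon/L\le r\le c\Delta/\epsilon$. The optimal dimension-free SFO complexity of $(\epsilon,r)$-reproducible online optimization is $e^{\Theta(T)}$.*

## 5 Conclusion

At its usual cost, Prox-SpiderBoost is reproducible at radius $\mathcal O(\Delta/\epsilon)$. In our sampling models and in high dimension, a sufficiently smaller constant forces nearly the cost of ProxGD for finite sums, and exponential cost online.

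Three cases remain open. For $T>n^{1/3}$, our finite-sum bounds differ by a factor of $\log n$. Theorem 1 uses exponential dimension and does not cover indices chosen from observed gradients. Theorem 3 concerns oracle access, and does not cover algorithms that are given a complete description of each sample function.

## References

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. NeurIPS, 2022.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[3] Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.

[4] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[5] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

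[6] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[7] N. Emmenegger, R. Kyng, A. N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. AISTATS, 2022.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[9] O. Goldreich, S. Goldwasser, D. Ron. On the possibilities and limitations of pseudodeterministic algorithms. ITCS, 2013.

[10] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[11] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS, 2024.

[12] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[13] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.

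[14] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[15] J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci. Paris, 2001.

[16] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[17] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[18] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[19] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster stochastic variance reduction algorithms. NeurIPS, 2019. arXiv:1810.10690.

[20] L. Zhang, J. Yang, A. Karbasi, N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS, 2023.

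[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

# Supplementary Materials: Technical Proofs

## A Analysis of the Lower Bounds (Proofs of Theorems 1 and 3)

We prove one general theorem and then specialize it to the two settings. By translation, the starting point is the origin.

Fix $n\ge2$ and $D\ge1$. A *tree* $\mathcal W=\mathcal W_0\cup\dots\cup\mathcal W_D$ is a set of words over $[n]$. Here $\mathcal W_0=\{\varnothing\}$ contains the empty word, and

$$\mathcal W_j=\{vi: v\in\mathcal W_{j-1},\ i\in A_v\},\qquad A_v\subseteq[n],\quad |A_v|=\lceil n/2\rceil.$$

For a prefix-closed set $\mathcal K\subseteq\mathcal W$ containing $\varnothing$, write

$$\mathcal K+i=\mathcal K\cup\{vi\in\mathcal W:v\in\mathcal K\}.$$

Finally, set

$$\ell=\lceil\log_2n\rceil+1,\qquad m=D(\ell+1),\qquad d_0=(\ell+1)\sum_{j=1}^D\lceil n/2\rceil^j.$$

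**Theorem 5.** *There is an absolute constant $c_1>0$ with the following property. Let $m\le c_1T$ and $d\ge CQT^2n^2d_0^2$. Consider an algorithm in either model, with online samples uniform on $[n]$. Suppose that the sampled indices of a run determine prefix-closed sets $\{\varnothing\}\subseteq\mathcal K_0\subseteq\dots\subseteq\mathcal K_Q\subseteq\mathcal W$ such that*

1. *$\mathcal K_{j-1}+i\subseteq\mathcal K_j$ whenever call $j$ is allowed to go to $f_i$;*
2. *$\mathbb P(w\in\mathcal K_Q)\le1/5$ for every $w\in\mathcal W_D$.*

*Then (1) fails at $r=c\Delta/\epsilon$ on some instance satisfying Assumption 1 with $h=0$. If $D=1$, this instance also satisfies $\|\nabla f_i-\nabla f\|\le C\epsilon$ everywhere.*

### A.1 Construction

**Levels.** Number the pairs $(j,l)$, with $1\le j\le D$ and $0\le l\le\ell$, lexicographically by $t=1,\dots,m$. Let $\rho_l=2^{-l}$ for $l<\ell$, and let $\rho_\ell=0$.

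For $t=(j,l)$, let $H_t$ be a Euclidean space with basis $\{e_{t,w}:w\in\mathcal W_j\}$ and inner product

$$\langle e_{t,w},e_{t,w'}\rangle=\mathbf 1[w=w']+\rho_l\,\mathbf 1[w,w'\text{ have the same parent}].$$

For a coefficient vector $\alpha$, write $E_t\alpha=\sum_w\alpha_we_{t,w}$ and $\alpha(v)=\sum_{i\in A_v}\alpha_{vi}$. Then

$$\|E_t\alpha\|^2=\|\alpha\|^2+\rho_l\sum_v\alpha(v)^2. \tag{3}$$

In particular, the basis is orthonormal when $l=\ell$.

Let $H$ be the orthogonal sum of the $H_t$, so that $\dim H=d_0$. For $x\in H$, let $x_t$ be its part in $H_t$, and define the scores $s_{t,w}=\langle e_{t,w},x\rangle$. We use the conventions $s_{0,\varnothing}=1$ and $\|x_0\|=1$ in this appendix, and write $\nabla_t$ for the gradient in $x_t$.

Let $\mathcal C$ be the cone generated by all the $e_{t,w}$. Vectors in $\mathcal C$ have nonnegative inner products. Hence a sum of such vectors is at least as long as each summand.

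**Branching links.** For $t=(j,0)$, define

$$\phi_{t,i}(x)=\frac12\sum_{v\in\mathcal W_{j-1}:\,i\in A_v}[s_{t-1,v}+s_{t,vi}]_+^2.$$

**Separating links.** For $t=(j,l)$ with $l\ge1$, write $\rho=\rho_{l-1}$, $\rho'=\rho_l$ and $\kappa=\rho/(\rho-\rho')$. There are two cases:

- $\kappa=2$ and $\rho=2\rho'$;
- $\kappa=1$, $\rho'=0$ and $\rho\le1/n$.

In both cases $(\kappa-1)\rho=\kappa\rho'$. Independently of $i$, define

$$\phi_{t,i}(x)=\max_{\lambda,\mu\ge0}\Big\{\langle\lambda,\kappa s_{t-1}+s_t\rangle+\langle\mu,s_{t-1}\rangle-\tfrac12\Omega(\lambda,\mu)\Big\}, \tag{4}$$

where $\lambda,\mu\in\mathbb R^{\mathcal W_j}$ and

$$\Omega(\lambda,\mu)=\|\lambda\|^2+\|\mu\|^2+\sum_v\Big(\rho\big(\lambda(v)+\mu(v)\big)^2+\rho'\lambda(v)^2\Big).$$

**The chain.** Let $M=c_1T\ge m\ge3$. Define $\psi$ and $\varphi$ on $[0,\infty)$ by $\psi(0)=\varphi(0)=0$ and

$$\psi'(a)=\min\{a,\,1,\,[401-a]_+\},\qquad \varphi'(a)=\min\{2a,\,a+1,\,[2M+1-a]_+\}.$$

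With $\Gamma_{t,i}=\sqrt{2\phi_{t,i}}$, set

$$R_i(x)=26\sum_{t=1}^m\psi(\Gamma_{t,i}(x))+\varphi(\|[s_m]_+\|),\qquad R=\frac1n\sum_iR_i.$$

### A.2 Auxiliary Lemmas

We first check that the smoothness does not depend on the size of the construction.

**Lemma 1.** *Each $\Gamma_{t,i}$ is $\sqrt6$-Lipschitz, and every summand of $R_i$ has its gradient in $\mathcal C$. The gradient $\nabla R_i$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$. Moreover, $0\le R_i\le CM^2$ and $\|\nabla R_i\|\le CM$.*

*Proof.* For a separating link, define the linear map

$$B(\lambda,\mu)=E_{t-1}(\kappa\lambda+\mu)+E_t\lambda.$$

The gradient of (4) is the image under $B$ of the unique maximizer, so it lies in $\mathcal C$.

We claim that, for all real $\lambda,\mu$,

$$\|B(\lambda,\mu)\|^2\le6\,\Omega(\lambda,\mu). \tag{5}$$

Expand the left side by (3). The coordinate terms satisfy $(\kappa a+b)^2+a^2\le6(a^2+b^2)$. For $\kappa=2$, the block terms satisfy

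$$\rho(2a+b)^2+\rho'a^2\le2\rho(a+b)^2+5\rho'a^2.$$

For $\kappa=1$, they equal the block terms of $\Omega$. This proves (5).

Let $\pi,\pi'$ be the maximizers at $x,x'$. Adding their optimality conditions gives

$$\Omega(\pi-\pi')\le\langle B(\pi-\pi'),x-x'\rangle.$$

By (5), $\nabla\phi_{t,i}$ is $6$-Lipschitz. Optimality under rescaling of $\pi$ gives $\Gamma_{t,i}^2=\Omega(\pi)$, and hence $\|\nabla\phi_{t,i}\|\le\sqrt6\,\Gamma_{t,i}$.

The same conclusions hold for a branching link. Indeed, the vectors $e_{t-1,v}+e_{t,vi}$ are orthogonal for distinct $v$ and have squared norm at most $3$. They also hold for $\frac12\|[s_m]_+\|^2$. In each case, the bound $\|\nabla\phi\|\le\sqrt6\,\Gamma$ shows that $\Gamma=\sqrt{2\phi}$ is $\sqrt6$-Lipschitz.

Up to the factor $26$, each summand of $R_i$ has gradient $\omega(\Gamma)\nabla\phi$, where $\omega(a)$ is $\psi'(a)/a$ or $\varphi'(a)/a$. The function $\omega$ is constant near zero, with $0\le\omega\le2$ and $|a\omega'(a)|\le4$ almost everywhere. Thus $\omega(\Gamma)\nabla\phi$ lies in $\mathcal C$ and is $36$-Lipschitz.

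Each level occurs in at most two summands, which gives an absolute $L_0$. The remaining bounds follow from the definitions of $\psi$ and $\varphi$, together with $m\le M$. ∎

The next two lemmas show that a stationary point must reach the last level.

**Lemma 2.** *For a separating link and $x\in\mathcal C$,*

$$\Gamma_{t,i}(x)\ge\frac2{\sqrt3}\|x_{t-1}\|,\qquad \|\nabla_t\phi_{t,i}(x)\|\ge\frac{\Gamma_{t,i}(x)}{13}.$$

*Proof.* Write $x_{t-1}=E_{t-1}\alpha$ with $\alpha\ge0$. Then $\langle\alpha,s_{t-1}\rangle=\|x_{t-1}\|^2$, and $s_t\ge0$.

Test (4) with $(\frac23\alpha,0)$ if $\kappa=2$, and with $(\frac23\alpha,\frac23\alpha)$ if $\kappa=1$. In both cases the linear part is at least $\frac43\|x_{t-1}\|^2$, while $\Omega\le\frac43\|x_{t-1}\|^2$. For $\kappa=1$, this uses $\rho\sum_v\alpha(v)^2\le\|\alpha\|^2$. Hence $\phi_{t,i}\ge\frac23\|x_{t-1}\|^2$, which is the first claim.

Now let $(\lambda,\mu)$ be the maximizer. Optimality under rescaling of $\mu$ alone gives

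$$\langle E_{t-1}\mu,x_{t-1}\rangle=\|\mu\|^2+\rho\sum_v\mu(v)\big(\lambda(v)+\mu(v)\big)\ge\|E_{t-1}\mu\|^2.$$

Therefore $\sqrt{\Omega(0,\mu)}=\|E_{t-1}\mu\|\le\|x_{t-1}\|$. In both cases we also have $\Omega(\lambda,0)\le3\|E_t\lambda\|^2$. Since $\sqrt\Omega$ is a norm,

$$\Gamma_{t,i}\le\sqrt3\,\|E_t\lambda\|+\|x_{t-1}\|\le\sqrt3\,\|E_t\lambda\|+\tfrac{\sqrt3}2\,\Gamma_{t,i}.$$

The second claim follows from $\nabla_t\phi_{t,i}=E_t\lambda$ and $1/\sqrt3-1/2>1/13$. ∎

**Lemma 3.** *If $x=\nabla R(u)$ for some $u$, and $\|x-\nabla R(x)\|\le1/4$, then $\|x_m\|>M$.*

*Proof.* By Lemma 1, $x\in\mathcal C$ and $\|x_t\|\le52\sqrt6<128$ for $t<m$.

Suppose that $t\ge1$ is the first level with $\|x_t\|<1$. Then $1\le\|x_{t-1}\|<128$. We show that link $t$ contributes a vector of norm at least $2$ to $\nabla_tR(x)$.

For a separating link, Lemmas 1 and 2 give $1\le\Gamma_{t,i}\le129\sqrt6<400$. Thus $\psi'(\Gamma_{t,i})=1$, and the contribution has norm at least $26/13=2$.

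For a branching link,

$$\Gamma_{t,i}\le\|x_{t-1}\|+\sqrt2\|x_t\|\le3\|x_{t-1}\|<400.$$

It follows that $\psi'(\Gamma_{t,i})/\Gamma_{t,i}\ge1/(3\|x_{t-1}\|)$, where the ratio is $1$ at zero. For $i\in A_v$, the coefficient of $e_{t,vi}$ in the contribution is therefore at least

$$\frac{26\,s_{t-1,v}}{3n\|x_{t-1}\|}.$$

Now apply (3) with $\rho_0=1$, using $|A_v|\ge n/2$ and $\sum_vs_{t-1,v}^2=\|x_{t-1}\|^2$. The contribution has norm at least $26/6>2$.

All other contributions lie in $\mathcal C$. Hence $\|\nabla_tR(x)\|\ge2$, which contradicts $\|x_t\|<1$. In particular, $\|x_m\|\ge1$.

If $\|x_m\|\le M$, the last summand of $R$ gives $\|\nabla_mR(x)\|\ge\varphi'(\|x_m\|)=\|x_m\|+1$. This is again a contradiction. ∎

It remains to control what a call reveals. Let $z\in H$ satisfy $\langle z,e_{t,w}\rangle=1$ for all $t,w$. The Gram matrix dominates the identity, so $\|z\|\le\sqrt{d_0}$. Define

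$$\epsilon_0=\frac1{8L_0},\qquad \tau=\frac{\epsilon_0}{\sqrt{d_0}},\qquad r_0=\frac{\tau}{9n},\qquad \tilde R_i(x)=R_i(x-\tau z).$$

Let $V(\mathcal K)$ be the span of all $e_{t,w}$ with $w\in\mathcal K$. We write $P_V$ for orthogonal projection onto $V$.

**Lemma 4.** *Let $\mathcal K\ni\varnothing$ be prefix-closed, and let $V'\supseteq V(\mathcal K+i)$ be a subspace. Then $\tilde R_i=\tilde R_i\circ P_{V'}$ on the open set $\{x:\mathrm{dist}(x,V(\mathcal K))<r_0\}$.*

*Proof.* The segment from $x$ to $P_{V'}x$ stays in this set and is orthogonal to $V'$. It therefore suffices to show that $\nabla\tilde R_i\in V(\mathcal K+i)$ throughout the set.

Let $\nu=\tau/(6n)$. Since $\|e_{t,w}\|\le\sqrt2$, the scores of $x$ and $P_{V(\mathcal K)}x$ differ by at most $\nu$. Below, $s$ denotes the scores of $x-\tau z$.

*Branching links and the last summand.* If $v\notin\mathcal K$, then no child of $v$ is in $\mathcal K$. Both $e_{t-1,v}$ and $e_{t,vi}$ are then orthogonal to $V(\mathcal K)$, so

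$$s_{t-1,v}+s_{t,vi}\le2\nu-2\tau<0.$$

Only words $v\in\mathcal K$ contribute, and the gradient lies in $V(\mathcal K+i)$. Similarly, $s_{m,w}<0$ for $w\notin\mathcal K$.

*Separating links.* Let $\alpha,\beta$ be the coefficients of $P_{V(\mathcal K)}x$ at levels $t-1$ and $t$. They vanish outside $\mathcal K$. Fix a parent $v$, and put $\bar\tau=\tau+\nu$. For each child $w$ of $v$,

$$s_{t-1,w}=\alpha_w+\rho\alpha(v)-\bar\tau+\delta_w,\qquad s_{t,w}=\beta_w+\rho'\beta(v)-\bar\tau+\delta'_w,$$

with $\delta_w,\delta'_w\in[0,2\nu]$.

Using $(\kappa-1)\rho=\kappa\rho'$, the optimality conditions for (4) become

$$\mu_w=[\alpha_w+g+\delta_w]_+,\qquad \lambda_w=[\kappa\alpha_w+\beta_w+g'+\kappa\delta_w+\delta'_w]_+, \tag{6}$$

where

$$g=\rho\big(\alpha(v)-\lambda(v)-\mu(v)\big)-\bar\tau,\qquad g'=g+\rho'\big(\kappa\alpha(v)+\beta(v)-\lambda(v)\big)-\kappa\bar\tau.$$

Summing (6) over the $k=\lceil n/2\rceil$ children gives

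$$\mu(v)\ge\alpha(v)+kg,\qquad \lambda(v)\ge\kappa\alpha(v)+\beta(v)+kg'.$$

Since $\lambda(v)\ge0$, the first inequality implies $g\le-\rho kg-\tau$. As $1+k\le n$, we obtain $g\le-\tau/n$. The second inequality then implies $g'\le-\rho'kg'-\tau$, so $g'\le-\tau/n$ as well.

For $w\notin\mathcal K$, we have $\alpha_w=\beta_w=0$, and the error terms in (6) are at most $6\nu=\tau/n$. Hence $\lambda_w=\mu_w=0$. The gradient $B(\lambda,\mu)$ therefore lies in $V(\mathcal K)$. ∎

### A.3 Proof of Theorem 5

Let $U:H\to\mathbb R^d$ be a uniformly random linear isometry. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large absolute constant $C_0$, define

$$F_i(X)=\frac12\|X\|^2-\chi\Big(\frac{\|X\|}{C_0M}\Big)\tilde R_i(U^\top X),\qquad F=\frac1n\sum_iF_i.$$

We work in these units and rescale at the end.

**Step 1: regularity.** By Lemma 1 and the product rule, each $\nabla F_i$ is $L_1$-Lipschitz for an absolute constant $L_1$.

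We have $F(0)\le0$, $\psi\le401$ and $\varphi(a)-a^2/2\le M+1$. The argument of $\varphi$ is at most $\|X\|$. Hence $F(0)-\inf F\le C_1M$ for an absolute constant $C_1$.

If $D=1$, only the first link depends on $i$. Its summand has bounded value and gradient, so $\|\nabla F_i-\nabla F\|\le C$.

**Step 2: stationary points.** Suppose that $\|\nabla F(X)\|\le\epsilon_0$. For large $C_0$, Lemma 1 gives $\|\nabla F\|>1$ wherever $\|X\|\ge C_0M$. Thus the cutoff equals $1$ near $X$.

Put $u=U^\top X-\tau z$ and $x=\nabla R(u)$. Applying $U^\top$ to $\nabla F(X)$ gives $\|U^\top X-x\|\le\epsilon_0$. Consequently,

$$\|x-\nabla R(x)\|\le L_0\|u-x\|\le2L_0\epsilon_0=\tfrac14.$$

Lemma 3 now yields

$$\|(U^\top X)_m\|>M-\tfrac18. \tag{7}$$

**Step 3: a run stays near its revealed subspace.** Condition on the seed and on the private randomness and sampled indices of one run. The spaces $V_j=V(\mathcal K_j)$ are then fixed.

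Consider a modified run in which call $j$ is answered with $\tilde R_i\circ P_{V_j}$ in place of $\tilde R_i$. Let $X_1,\dots,X_Q$ be its queries and $X_{Q+1}$ its output. Then $X_j$ depends on $U$ only through its restriction to $V_{j-1}$.

Given this restriction, $U$ maps each unit vector orthogonal to $V_{j-1}$ to a uniform unit vector in a subspace of dimension at least $d-d_0$. Therefore

$$\mathbb E\Big[\mathrm{dist}(U^\top X_j,V_{j-1})^2\,\mathbf 1\{\|X_j\|\le2C_0M\}\Big]\le\frac{4C_0^2M^2d_0}{d-d_0}.$$

Recall that $r_0^{-2}=\mathcal O(n^2d_0)$ and $d\ge CQT^2n^2d_0^2$. By Markov's inequality and a union bound, with probability at least $0.99$ every $j\le Q+1$ satisfies

$$\|X_j\|>2C_0M\qquad\text{or}\qquad\mathrm{dist}(U^\top X_j,V_{j-1})<r_0. \tag{8}$$

In the first case, the cutoff vanishes near $X_j$. In the second, Lemma 4 applies. Either way, the modified answer equals the true answer. By induction, the true and modified runs coincide on this event.

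**Step 4: two runs separate.** For the output $X$ of a true run, put $a=(P_{V_Q}U^\top X)_m$. Let $y=a/\|a\|$, with $y=0$ if $a=0$. In the orthonormal basis of $H_m$, the vector $y$ is supported on $\mathcal K_Q\cap\mathcal W_D$. Define $a',y'$ in the same way for the second run.

Let $\mathcal G$ be the $\sigma$-field generated by $U$ and the seed. Then

$$\mathbb E\sum_w|y_w||y'_w|\overset{(i)}=\mathbb E\sum_w\big(\mathbb E[\,|y_w|\mid\mathcal G]\big)^2\overset{(ii)}\le\mathbb E\sum_w\mathbb P(w\in\mathcal K_Q)\,\mathbb E[y_w^2\mid\mathcal G]\le\frac15.$$

Here (i) holds because the runs are independent and identically distributed given $\mathcal G$. Step (ii) uses Cauchy–Schwarz and the independence of $\mathcal K_Q$ from $\mathcal G$. Hence $\mathbb P(\langle y,y'\rangle>1/2)\le2/5$.

Suppose that (8) holds for both runs, that both outputs are $\epsilon_0$-stationary, and that $\langle y,y'\rangle\le1/2$. By (7) and $r_0\le1/8$, both $a$ and $a'$ have norm at least $M-1/4$. Moreover,

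$$\|a-a'\|^2\ge\|a\|^2+\|a'\|^2-\|a\|\|a'\|\ge\|a\|\|a'\|.$$

It follows that $\|X-X'\|\ge\|a-a'\|-2r_0>M/2$.

Thus the probability that both outputs are $\epsilon_0$-stationary and within distance $M/2$ is at most $0.4+0.02<1/2$. The same bound holds for some fixed $U$.

**Step 5: scaling.** Set

$$\gamma=\frac{L_1\epsilon}{L\epsilon_0},\qqu f_i(X)=\frac{L\gamma^2}{L_1}F_i(X/\gamma),\qquad c_1=\frac{\epsilon_0^2}{L_1C_1}.$$

Each $f_i$ is $L$-smooth, and $\nabla f_i(X)=(\epsilon/\epsilon_0)\nabla F_i(X/\gamma)$. The initial gap is at most $L_1C_1M\epsilon^2/(L\epsilon_0^2)=\Delta$. The separation becomes $\gamma M/2$, which is an absolute constant times $\Delta/\epsilon$. For $D=1$, the gradient noise is at most $C\epsilon$. ∎

### A.4 Proof of Theorem 1

Set $D=\lfloor c_1T/(\ell+1)\rfloor$. Since $T\ge C\log n$, we have $D\ge1$ and $D=\Theta(T/\log n)$. Let $b=n/(2e^3)$, and suppose that $Q\le bD$.

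Since $n^D\le2^{c_1T}$, the dimension required by Theorem 5 is at most $e^{CT}$, whichever tree is chosen. We choose the tree from the law of the index sequence.

For a word $v$, let $\theta(v)$ be the least $j$ such that $v$ is a subsequence of $(i_1,\dots,i_j)$. Set $\theta(v)=\infty$ if there is no such $j$. Define

$$W(v)=\mathbb E\,e^{-\theta(v)/b},\qquad W(\varnothing)=1.$$

For a fixed sequence, the finite values among $\theta(v1),\dots,\theta(vn)$ are distinct integers larger than $\theta(v)$. Therefore

$$\sum_{i=1}^nW(vi)\le W(v)\sum_{k\ge1}e^{-k/b}\le b\,W(v).$$

Let $A_v$ consist of the $\lceil n/2\rceil$ indices with the smallest values of $W(vi)$. For each of them, at least $n/2$ terms of the sum are no smaller. Hence

$$W(vi)\le\frac{2b}{n}W(v)=e^{-3}W(v)\qquad(i\in A_v).$$

Let $\mathcal K_j=\{v\in\mathcal W:\theta(v)\le j\}$. These sets are prefix-closed and satisfy $\mathcal K_j=\mathcal K_{j-1}+i_j$. For $w\in\mathcal W_D$, Markov's inequality gives

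$$\mathbb P(w\in\mathcal K_Q)\le e^{Q/b}W(w)\le e^{-2D}<\tfrac15.$$

By Theorem 5, the algorithm is not $(\epsilon,c\Delta/\epsilon)$-reproducible. A reproducible algorithm must therefore have $Q>bD=\Omega(nT/\log n)$. ∎

### A.5 Proof of Theorem 3

Take $D=1$, $n=5N$ and any tree. The conditions $N\le e^{cT}$ and $T\ge C$ ensure that $\ell+1\le c_1T$. Also $n^2d_0^2=\mathcal O(N^5)$, so the dimension condition of Theorem 5 holds.

Let the samples be uniform on $[n]$. For every $j$, let $\mathcal K_j$ consist of $\varnothing$ and the elements of $\mathcal W_1$ that occur among the run's $N$ samples.

Since $D=1$, we have $\mathcal K_j+i=\mathcal K_j$ for every sampled $i$. The first condition of Theorem 5 thus holds for any adaptive order of calls. Each leaf belongs to $\mathcal K_Q$ with probability at most $N/n=1/5$, which is the second condition.

The resulting instance has gradient noise at most $C\epsilon\le\sigma$, so it also satisfies Assumption 2. ∎

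## B Analysis of the Upper Bounds (Proofs of Theorems 2 and 4)

### B.1 Proof of Theorem 2

We have $K=\mathcal O(n^{1/3})$, so $K\le b$ for large $n$. The probability that the seed draws some index at least seven times is at most

$$n(Kb/n)^7=\mathcal O(n^{-1/6})\le0.1.$$

Outside this event, (2) needs at most twelve gradients of each component. We analyze the recursion without the early return, and add this failure probability at the end.

Let $x^*$ be the Prox-SpiderBoost trajectory that uses the seed's minibatches. Since $K\le b$, it consists of a single inner loop:

$$x^*_{k+1}=\mathrm{prox}_{\eta h}(x^*_k-\eta v_k[x^*]).$$

Put $e^j_k=(\mathbb E\|x^j_k-x^*_k\|^2)^{1/2}$. By induction, neither $x^j_k$ nor $x^*_k$ depends on $S_k,S_{k+1},\dots$.

Fix $j$, and write $y=x^{j-1}$. At iteration $k$, the directions used by $x^j$ and $x^*$ differ by

$$\nabla f(x^j_k)-\nabla f(x^*_k)+Z_1+Z_2,$$

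where

$$Z_1=\big(v_k[y]-\nabla f(y_k)\big)-\big(v_k[x^*]-\nabla f(x^*_k)\big),$$

$$Z_2=(\nabla f_B-\nabla f)(x^j_k)-(\nabla f_B-\nabla f)(y_k).$$

Given all the fresh minibatches, $Z_1$ is a sum of martingale differences in $S_1,\dots,S_k$. Its $l$-th term is a centered average of $b$ independent vectors. Before centering, each has norm at most $L(\|y_l-x^*_l\|+\|y_{l-1}-x^*_{l-1}\|)$. Likewise, $B$ is independent of $x^j_k$ and $y_k$. Hence

$$\mathbb E\|Z_1\|^2\le\frac{4L^2}b\sum_{l\le k}(e^{j-1}_l)^2,\qquad \mathbb E\|Z_2\|^2\le\frac{L^2}b\,(e^j_k+e^{j-1}_k)^2.$$

Nonexpansiveness of the proximal map and $\eta L=1/2$ now give

$$e^j_{k+1}\le2e^j_k+\frac1{\sqrt b}\bigg(\frac12e^{j-1}_k+\Big(\sum_{l\le k}(e^{j-1}_l)^2\Big)^{1/2}\bigg).$$

Let $a_j=\max_{k\le K}3^{-k}e^j_k$. Using $e_0^j=0$ and $\sum_{l\le k}9^l\le\frac98\,9^k$, we obtain $3a_j\le2a_j+2a_{j-1}/\sqrt b$. That is,

$$a_j\le\frac2{\sqrt b}\,a_{j-1}.$$

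Fact 1 with $\epsilon_1=0$ gives $e^0_k\le\sqrt{4k\Delta/L}$, so $a_0\le\sqrt{\Delta/L}$. Choose

$$J=\bigg\lceil\frac{\log\big(100\cdot3^K\sqrt{\Delta/L}\,/r\big)}{\log(\sqrt b/2)}\bigg\rceil=\mathcal O\Big(1+\frac{T+\log(\epsilon/(Lr))}{\log n}\Big).$$

Then $e^J_k\le r/100$ for every $k$. Each run therefore returns a point within $r/10$ of the common point $x^*_\xi$, with probability at least $0.99$.

Fact 1 also gives $\mathbb E\|G_\eta(x^*_\xi)\|^2\le\epsilon^2/40$. Thus $\|G_\eta(x^*_\xi)\|\le\epsilon/2$ with probability at least $0.9$. The map $G_\eta$ is $5L$-Lipschitz and $r\le\epsilon/L$. Hence the event in (1) has probability at least $1-0.1-0.1-0.02>1/2$.

The total number of calls is $n+J(12n+2Kb)=\mathcal O(nJ)$. ∎

### B.2 Proof of Theorem 4

Take $K=\lceil800T\rceil$. With $q=1$, every $v_k$ is the average of a fresh batch, whose size we set to

$$b=\Big\lceil1+\frac{240\sigma^2}{\epsilon^2}+\Big(\frac94\Big)^K\frac{400\sigma^2}{L^2r^2}\Big\rceil.$$

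Apply Fact 1 with $\epsilon_1^2=\sigma^2/b$. Each run is $\epsilon$-stationary with probability at least $0.9$.

For two runs $x,x'$, nonexpansiveness gives

$$\mathbb E\|x_{k+1}-x'_{k+1}\|\le\frac32\,\mathbb E\|x_k-x'_k\|+\frac{\sigma}{L\sqrt b}.$$

The runs share the output index $\xi$, so

$$\mathbb E\|x_\xi-x'_\xi\|\le\frac{2\sigma}{L\sqrt b}\Big(\frac32\Big)^K\le\frac r{10}.$$

By Markov's inequality, the event in (1) has probability at least $0.7$. The number of calls is $Kb$, which satisfies the stated bound. ∎
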